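# Measuring the Power of Sample Rejection on Bayesian Networks with Deterministic Causalities: a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling on a Bayesian network with zero probabilities loses every sample that contradicts the evidence. Yu and van Engelen proved that no polynomial-time rejection algorithm keeps a constant fraction of the samples consistent, unless $\mathbf{NP}\subseteq\mathbf{RP}$. This paper replaces the constant by an exponentially small fraction, on networks that encode uniquely satisfiable $k$-CNF formulas with $n$ variables.

For likelihood weighting in a random order, the exponent is determined exactly under the same assumption. For every $k\ge3$ the threshold is $2^{-(1-s_k)n}$, where $s_k$ is the constant of the PPSZ satisfiability algorithm. For an arbitrary adaptive order, the fraction $2^{-(1-(2+\epsilon)/k)n}$ is out of reach when $k$ is large. Both hardness results extend, with a different base, to all importance functions that cut off small probabilities. For unrestricted tractable importance functions, a fraction $2^{-n^{1-\epsilon}}$ already implies $\mathbf{NP}\subseteq\mathbf{P}/\mathrm{poly}$.

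## 1 Introduction

A *Bayesian network* describes a joint probability distribution by a directed acyclic graph with one *conditional probability table* (CPT) per vertex. Inference on such networks is **NP**-hard, even approximately [7, 8], and in practice it is often done by *importance sampling*. Likelihood weighting, AIS-BN [6] and EPIS-BN [25] work in this way.

When the CPTs contain zeros, a sample may contradict the evidence and be lost. A *rejection algorithm* tries to prevent this by discarding, at each step, values that cannot be completed to a consistent sample. It may overlook such values. It must never discard a value that can be completed, because that would bias the estimate. The probability of ending with a consistent sample is the *acceptance rate*.

Yu and van Engelen [24, Theorem 1] proved that $\mathbf{NP}\subseteq\mathbf{RP}$ if a polynomial-time rejection algorithm and a tractable importance function reach a constant acceptance rate with constant probability. Their reduction draws samples until one is consistent, so it says nothing about rates below every inverse polynomial.

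Drucker [10] excluded the rate $2^{-n^{1-\epsilon}}$ for all polynomial-time algorithms, under the stronger assumption $\mathbf{NP}\not\subseteq\mathbf{coNP}/\mathrm{poly}$. A linear exponent would follow from the randomized Exponential Time Hypothesis. That hypothesis was refuted in 2026, and the linear exponent has since been proposed as a hypothesis in its own right; see [2].

This paper presents three results.

1. In a random sampling order, no polynomial-time rejection algorithm is active on a fraction $s_k+\epsilon$ of the steps, unless $\mathbf{NP}\subseteq\mathbf{RP}$. The inference rule of PPSZ [19] is active on a fraction $s_k-\epsilon$. It is therefore optimal among all polynomial-time rules, for every $k\ge3$.
2. In an arbitrary adaptive order, the same hardness holds for the fraction $(2+\epsilon)/k$ when $k$ is large. Since $s_k\sim\pi^2/(6k)$, the choice of order gains asymptotically at most a factor $12/\pi^2<1.22$.
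3. For any tractable importance function and any order, the acceptance rate $2^{-n^{1-\epsilon}}$ implies $\mathbf{NP}\subseteq\mathbf{P}/\mathrm{poly}$.

The first two results exclude acceptance rates with a linear exponent whenever the importance function gives each value a probability bounded away from zero. Their reductions do not wait for a consistent sample. They lead the sampler along a known one and count the rejections, and a large count shows that a given formula is unsatisfiable.

Section 2 defines the networks and samplers. Section 3 constructs the hard networks, and Section 4 states the theorems. Section 5 compares them with related work. The remaining proofs are in Appendix A.

## 2 Background

This section fixes the class of networks and the sampling model.

### 2.1 Bayesian Networks

A $k$-CNF is a set of clauses with at most $k$ literals each. A *solution* is a satisfying assignment, and its *support* is the set of variables equal to 1. The all-zero assignment is written $\mathbf 0$, and $[q]=\{1,\dots,q\}$.

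**Definition 1** *The* $k$-network *of a $k$-CNF $F$ on $n$ variables has an unobserved binary root with uniform prior for each variable. For each clause it has an evidence vertex, whose parents are the variables of the clause and whose CPT deterministically evaluates the clause. The evidence states that all clauses are true.*

A sample is *consistent* if it has positive probability jointly with the evidence. The consistent samples of a $k$-network are the solutions of $F$.

### 2.2 Importance Sampling with Rejection

The following model is that of [24], except that the sampling order may depend on the values already drawn.

**Definition 2** *A* sampler *is a polynomial-time procedure that receives a network with evidence, a random string $r$, and the values drawn so far. It returns*

1. *the next variable;*
2. *rational probabilities for its values (the* importance function*);*
3. *a verdict, accept or reject, on each value (the* rejection algorithm*).*

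*For every $r$, a value must be accepted if the partial sample with that value extends to a consistent sample. The next value is drawn from the importance function, restricted to the accepted values and renormalized. The sample is lost if no probability mass remains.*

The acceptance rate is a function of the network and of $r$. The exponentially small error of generating uniform choices from fair bits is ignored throughout.

A sampler has *random order* if its order is a uniformly random permutation determined by $r$. Its other parts may inspect the whole permutation.

A sampler has *cutoff* $\eta\in(0,\frac12]$ if its importance function gives both values of each variable probability at least $\eta$. On $k$-networks, likelihood weighting is the case $\eta=\frac12$. EPIS-BN imposes a cutoff explicitly, with recommended value $0.006$ for binary variables [25].

**Definition 3** *A sampler* achieves rate $\alpha(n)$ *on $k$-networks if there is a constant $c$ with the following property. On every $k$-network with $n$ sufficiently large and exactly one consistent sample, the acceptance rate is at least $\alpha(n)$ with probability at least $n^{-c}$ over $r$.*

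In the terminology of [24], this relaxes $(\xi,\sigma)$ up-boundedness from constants to $\xi=1-\alpha(n)$ and $\sigma=1-n^{-c}$. It also asks for the guarantee on fewer networks.

## 3 The Rejection Threshold

This section relates the acceptance rate to a count that can be computed in polynomial time. It then gives two constructions in which this count decides an **NP**-hard problem.

### 3.1 Forced Variables

Fix $r$ and feed the sampler the values of a consistent sample, in the order in which it asks for them. A variable is *forced* in this run if its opposite value is rejected. Let $R$ be the set of forced variables.

**Definition 4** *A sampler* forces a fraction $\rho$ *on $k$-networks if there is a constant $c$ such that, on every $k$-network with $n$ sufficiently large and exactly one consistent sample, $|R|\ge\rho n$ with probability at least $n^{-c}$ over $r$.*

**Lemma 1**

*(a) Let $\mathbf 0$ and $\mathbf x\ne\mathbf 0$ be solutions. In the run along $\mathbf 0$, the first variable of the support of $\mathbf x$ is not forced.*

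*(b) If there is exactly one solution and the sampler has cutoff $\eta$, the acceptance rate is at most $(1-\eta)^{n-|R|}$. Equality holds for $\eta=\frac12$.*

**Proof.** (a) The run agrees with $\mathbf x$ before that variable. The value 1 therefore extends to $\mathbf x$ and must be accepted.

(b) At a forced variable the correct value has probability 1. At any other variable both values are accepted, so the correct one has probability between $\eta$ and $1-\eta$. □

Hence a sampler with cutoff $\eta$ that achieves rate $(1-\eta)^{(1-\rho)n}$ forces a fraction $\rho$.

### 3.2 The PPSZ Constant

Let $q=k-1\ge2$. Keep each non-root vertex of the infinite complete $q$-ary tree independently with probability $p$. Let $\theta(p)$ be the probability that an infinite path from the root remains, and put

$$f_p(y)=1-(1-py)^q,\qquad s_k=1-\int_0^1\theta(p)\,dp .$$

For $p\le1/q$ we have $\theta(p)=0$. For $p>1/q$, the value $\theta(p)$ is the unique fixed point in $(0,1]$ of the increasing concave function $f_p$. The iterates $f_p^j(y)$ converge to it for every $y\in(0,1]$.

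It is known that $s_3=2-2\ln2$ and $s_k=(\pi^2/6+o(1))/k$ [19].

**Lemma 2** ([19]; see [21, Lemmas 3.2 and 3.11]) *For all $k\ge3$ and $\epsilon>0$ there is a constant $w$ with the following property. Reject a value whenever at most $w$ clauses, together with the values already drawn, imply the opposite value. Then on every uniquely satisfiable $k$-CNF, in a uniformly random order, $\mathbf E|R|\ge(s_k-\epsilon)n$.*

### 3.3 Networks for a Random Order

Let $\varphi$ be a formula with $m\ge2$ clauses of three literals each, indexed by $\mathbb Z_m$. Let $q=k-1$ and $0<\epsilon<\frac12$. The variables of $F$ are the vertices of a directed graph that depends on two constants $T$ and $J$.

*Step 1. The core.* For each $i\in\mathbb Z_m$ take a *group* of $m$ complete $q$-ary trees of depth $T$, directed away from their roots. Label each root in group $i$ with a random literal of clause $i$. Give each leaf in group $i$ one arc, to a random root in group $i+1$. Let $n_0$ be the number of core vertices.

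*Step 2. The tail.* Take $\lceil n_0/\epsilon\rceil$ disjoint copies of the following graph. Its vertices are the pairs $(j,z)$ with $0\le j<J$ and $z\in[q]^J$. For $j\ge1$, the vertex $(j,z)$ has arcs to the $q$ vertices $(j-1,z')$ such that $z'$ agrees with $z$ outside coordinate $j$. Each vertex $(0,z)$ has one arc, to a random root of the core.

All random choices are uniform and independent. Inside its copy, the descendants of $(j,z)$ form a complete $q$-ary tree of depth $j$.

*Step 3. The clauses.* There are two types.

- *Arc Clauses:* if a vertex is 1, then one of its out-neighbors is 1.
- *Label Clauses:* two roots with complementary labels are not both 1.

The result is a $k$-CNF with $n=\Theta(m^2)$ variables, and $\mathbf 0$ is a solution.

**Lemma 3** *The constants $T$ and $J$ can be chosen, depending only on $k$ and $\epsilon$, so that the following hold.*

*(a) If $\varphi$ is unsatisfiable, then $\mathbf 0$ is the only solution of $F$.*

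*(b) Let $\varphi$ be satisfiable. With probability $1-e^{-\Omega(m)}$ over $F$ and a uniformly random order, all but at most $(s_k+4\epsilon)n$ variables come first in the support of some solution.*

### 3.4 Networks for an Arbitrary Order

A sampler that chooses its order defeats the previous construction by setting the core to zero first. To handle every order, each large set of variables must be able to hold a satisfying assignment of $\varphi$.

We use the PCP theorem in the following form [12]. There is a constant $\gamma>0$ such that it is **NP**-hard to distinguish satisfiable formulas from formulas that are *far from satisfiable*, meaning that no assignment satisfies more than $(1-\gamma)m$ of the $m$ clauses. This holds when every clause has three literals and every variable occurs in five clauses. Let $\varphi$ be such a formula, with clauses indexed by $\mathbb Z_m$.

Fix $0<\epsilon\le1$, let $k$ be sufficiently large, and put

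$$d=k-\lceil k^{2/3}\rceil,\qquad \ell=\lfloor d^{2/3}\rfloor,\qquad g=\lceil d^{1/4}\rceil,$$

$$D=d^3,\qquad L=6D^2,\qquad a=\lceil\gamma^{-1}\ln(4eL)\rceil\le D .$$

By [11] there is a $d$-regular graph $H$ of girth at least $g$ on $h\le d^g$ vertices. A cycle of $H$ is *short* if it has at most $\ell$ edges. A *message* is a tuple

$$(j_1,v_1,j_2,v_2,i_1,\dots,i_a)$$

with distinct $j_1,j_2\in[D]$, vertices $v_1,v_2$ of $H$, and $i_1,\dots,i_a\in[3]$.

**Lemma 4** *A message can be assigned to each short cycle of $H$ so that the following holds. For every set $S$ of at least $(1+\epsilon)h$ edges there is a vertex $u(S)$ such that every message is carried by some short cycle in $S$ through $u(S)$.*

The graph $H$ and this assignment have constant size and are built into the reduction.

*Step 1. The blocks.* Let $M=Lm$. Take one copy of $H$, called a *block*, for each $b\in\mathbb Z_M$. The variables are the edges of the blocks, so $n=Mhd/2$. An edge is *on* if it equals 1, and a cycle is on if all its edges are.

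*Step 2. The wiring.* Choose independent uniform permutations $\pi_1,\dots,\pi_D$ of $\mathbb Z_M$. Block $b$ is *responsible* for the clauses $\pi_t(b)\bmod m$ of $\varphi$, where $t\in[a]$.

Consider a short cycle in block $b$ with the message displayed above. It *points* to vertex $v_1$ of block $\pi_{j_1}(b)$ and to vertex $v_2$ of block $\pi_{j_2}(b)$. For each $t\in[a]$, it *asserts* literal number $i_t$ of clause $\pi_t(b)\bmod m$.

*Step 3. The clauses.* There are four types.

- *Degree Clauses:* if an edge at a vertex is on, then another edge at that vertex is on.
- *Size Clauses:* no $\ell+1$ edges of one block are all on.
- *Pointer Clauses:* if a short cycle is on, then each vertex to which it points has an incident edge that is on.
- *Label Clauses:* two short cycles, not necessarily distinct, that assert complementary literals are not both on.

The widths are at most $d$, $\ell+1$, $\ell+d$ and $2\ell$. So $F$ is a $k$-CNF, and $\mathbf 0$ is a solution.

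At most $aL$ blocks are responsible for any clause of $\varphi$, and each variable of $\varphi$ occurs five times. Thus $F$ has $O(1)$ clauses per block and $O(n)$ in total.

**Lemma 5** *With probability tending to 1 as $m\to\infty$, the following hold.*

*(a) If $\varphi$ is far from satisfiable, then $\mathbf 0$ is the only solution of $F$.*

*(b) If $\varphi$ is satisfiable, then every set of at least $(2+5\epsilon)n/k$ variables contains the support of a nonzero solution.*

## 4 Results

This section states the theorems. Table 1 sets them beside the earlier bounds.

| Source | Samplers | Excluded rate | Unless |
|---|---|---|---|
| [24] | any tractable importance function | constant | $\mathbf{NP}\subseteq\mathbf{RP}$ |
| [10] | any polynomial-time algorithm | $2^{-n^{1-\epsilon}}$ | $\mathbf{NP}\subseteq\mathbf{coNP}/\mathrm{poly}$ |
| Theorem 1 | cutoff $\eta$, random order | $(1-\eta)^{(1-s_k-\epsilon)n}$ | $\mathbf{NP}\subseteq\mathbf{RP}$ |
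| Theorem 2 | cutoff $\eta$, any order, large $k$ | $(1-\eta)^{(1-(2+\epsilon)/k)n}$ | $\mathbf{NP}\subseteq\mathbf{RP}$ |
| Theorem 3 | any tractable importance function | $2^{-n^{1-\epsilon}}$ | $\mathbf{NP}\subseteq\mathbf{P}/\mathrm{poly}$ |

Table 1: Acceptance Rates That Cannot Be Guaranteed

**Theorem 1** *Let $k\ge3$.*

*(a) If $\rho>s_k$ and a sampler with random order forces a fraction $\rho$ on $k$-networks, then $\mathbf{NP}\subseteq\mathbf{RP}$. In particular, this follows if the sampler has cutoff $\eta$ and achieves rate $(1-\eta)^{(1-\rho)n}$.*

*(b) If $0\le\rho<s_k$, then likelihood weighting in random order, with a suitable rejection algorithm, forces a fraction $\rho$ and achieves rate $2^{-(1-\rho)n}$.*

Part (b) is the known analysis of PPSZ, and it shows that part (a) is sharp. For $k=3$, the threshold for likelihood weighting is $2^{-(2\ln2-1)n}\approx2^{-0.3863n}$.

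**Theorem 2** *Let $\epsilon>0$, let $k$ be sufficiently large, and put $\rho=(2+\epsilon)/k$. If any sampler forces a fraction $\rho$ on $k$-networks, then $\mathbf{NP}\subseteq\mathbf{RP}$. In particular, this follows if the sampler has cutoff $\eta$ and achieves rate $(1-\eta)^{(1-\rho)n}$.*

Three parents per vertex suffice for a linear exponent in every order.

**Corollary 1** *There is a constant $\delta>0$ such that $\mathbf{NP}\subseteq\mathbf{RP}$ if any sampler with cutoff $\eta$ achieves rate $(1-\eta)^{\delta n}$ on 3-networks.*

Under a stronger assumption, Theorem 2 also covers exponentially rare choices of $r$.

**Corollary 2** *Let $k$ and $\rho$ be as in Theorem 2, and assume $\mathbf{coNP}\not\subseteq\mathbf{AM}$. For every sampler there are infinitely many $k$-networks with exactly one consistent sample on which $|R|<\rho n$ for every $r$.*

In particular, PPSZ with any sound polynomial-time inference rule then has success probability at most $2^{-(1-(2+\epsilon)/k)n}$ on infinitely many satisfiable formulas.

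The last theorem needs no cutoff.

**Theorem 3** *Let $0<\epsilon<1$. If any sampler achieves rate $2^{-n^{1-\epsilon}}$ on 3-networks, then $\mathbf{NP}\subseteq\mathbf{P}/\mathrm{poly}$.*

The proof also applies to samplers given by polynomial-size circuits. For these the converse holds, because $\mathbf{NP}\subseteq\mathbf{P}/\mathrm{poly}$ allows exact rejection. Such samplers therefore either achieve rate 1 or fail to achieve $2^{-n^{1-\epsilon}}$.

## 5 Conclusions

This paper determined how much a polynomial-time rejection algorithm can do for likelihood weighting in a random order. It also bounded what can be gained by choosing the order. Both results use the assumption of [24], and they lower the excluded acceptance rate from a constant to $2^{-\Omega(n)}$.

The closest work on exponents concerns particular inference rules for PPSZ. Call $\rho$ the *savings* if the success probability is $2^{-(1-\rho)n}$. Pudlák, Scheder and Talebanfard [20] bounded the savings by $(2+\epsilon)/k$ for inference from small sets of clauses, and by $O(\log k/k)$ for resolution of width $n/k$. Scheder and Talebanfard [22] obtained $(2+\epsilon)/k$ for resolution of width $O(\sqrt{\log\log n})$. Those bounds are unconditional. The bounds here are conditional, but they cover every polynomial-time rule.

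Scheder [21] showed that the savings of PPSZ exceed $s_k$ when its success probability is averaged over all orders. This is consistent with Theorem 1, which concerns what happens with at least inverse-polynomial probability.

Paturi and Pudlák [18] studied the success probability of general polynomial-time algorithms. They obtained linear exponents for circuit satisfiability from assumptions on subexponential-size circuits. Drucker's theorem [10] covers more algorithms than Theorem 3 but needs a stronger assumption. Lin et al. [17] used $\mathbf{NP}\not\subseteq\mathbf{P}/\mathrm{poly}$ to show that sequential models cannot match the support of certain distributions.

Several ingredients are borrowed:

- Cycles in a graph of large girth, combined with clauses that forbid pairs, appear in [20]. They are the origin of the constant 2.
- The encoding of satisfiability by paths with forbidden pairs goes back to [13].
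- The cycle count in Appendix A.3 combines the tree contraction of [9] with the breadth-first argument of [4].
- The halving argument for Theorem 3 follows [3, 16].

Two gaps remain. For arbitrary orders, the leading constant lies between $\pi^2/6$ and 2. Also, the networks of Section 3 have the evident consistent sample $\mathbf 0$, on which an importance function without cutoff could concentrate. For such functions only Theorem 3 bounds the acceptance rate. Its exponent is $n^{1-\epsilon}$, and its conclusion is weaker than $\mathbf{NP}\subseteq\mathbf{RP}$. In particular, the hypothesis of [2] is not proved here.

## A Appendix

### A.1 Complexity Classes

Three standard facts are used.

- $\mathbf{NP}\subseteq\mathbf{BPP}$ implies $\mathbf{NP}\subseteq\mathbf{RP}$ [15].
- There is a randomized polynomial-time map on 3-CNFs that preserves unsatisfiability and turns a satisfiable formula into a uniquely satisfiable one with inverse-polynomial probability [23].
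- Randomized polynomial-size circuits with bounded error can be made deterministic [1].

Each of $\mathbf{NP}\subseteq\mathbf{RP}$, $\mathbf{NP}\subseteq\mathbf{P}/\mathrm{poly}$ and $\mathbf{coNP}\subseteq\mathbf{AM}$ collapses the polynomial hierarchy to its second level [1, 14, 5].

### A.2 Hardness for a Random Order

**Proof of Lemma 3.** (a) By the Arc Clauses, the support of a nonzero solution contains an infinite directed walk. The tail is acyclic, so the walk enters the core, where it visits a root in every group. By the Label Clauses, no two of these roots have complementary labels. Making their labels true satisfies $\varphi$.

(b) *The constants.* Put

$$p_0=\frac1q+\epsilon,\qquad \kappa=\frac{p_0\theta(p_0)}{18},\qquad B=\lceil2/\kappa^2\rceil .$$

Keep every vertex of a complete $q$-ary tree of depth $T$, including the root, with probability $p_0$. The population of a supercritical branching process tends to infinity almost surely on survival. So $T$ can be chosen such that, with probability at least $p_0\theta(p_0)/2$, at least $B$ root-to-leaf paths are kept entirely.

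By dominated convergence,

$$\lim_{j\to\infty}\int_{p_0}^1f_p^j(\kappa)\,dp=\int_{p_0}^1\theta(p)\,dp\ge1-s_k-\epsilon .$$

So $J$ can be chosen such that

$$\frac1J\sum_{j=0}^{J-1}\int_{p_0}^1f_p^j(\kappa)\,dp\ge1-s_k-2\epsilon. \tag{1}$$

Generate the order by giving each variable $v$ an independent uniform number $t_v\in[0,1]$ and sorting in decreasing order. Fix a satisfying assignment of $\varphi$.

*The core.* Call a leaf *reached* if every vertex on the path from its root, including both ends, has $t_v<p_0$. Call a root *good* if its label is true and its tree has at least $B$ reached leaves. Roots are good independently, each with probability at least $3\kappa$.

Let $u=\lceil\kappa m\rceil$. By Chernoff's bound, with probability $1-e^{-\Omega(m)}$ every group has at least $2u$ good roots. Condition on labels and core numbers for which this holds. The arcs leaving the leaves are still uniform and independent.

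Take a set $A$ of $u$ good roots in group $i$ and a set $Y$ of $u$ roots in group $i+1$. The probability that no reached leaf below $A$ has an arc into $Y$ is at most

$$(1-\kappa)^{B\kappa m}\le e^{-2m}.$$

There are at most $m4^m$ choices of $(i,A,Y)$. So with probability $1-e^{-\Omega(m)}$ such an arc exists for every choice. Assume this from now on.

Repeatedly delete a good root none of whose reached leaves has an arc to an undeleted good root. Suppose that some group loses $u$ roots, and consider the first moment at which this happens. Let $A$ be those roots. The next group still has a set $Y$ of $u$ undeleted good roots, and no reached leaf below $A$ has an arc into $Y$. This is a contradiction.

Hence the set $Z$ of good roots that are never deleted contains at least a fraction $\kappa$ of all roots. From each root in $Z$ there is an infinite walk whose roots all lie in $Z$ and whose vertices all have $t_v<p_0$.

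*The tail.* Condition on the whole core. Call a tail vertex $v$ *free* if $t_v\ge p_0$ and there is a path from $v$ through the tail to a root in $Z$ whose other tail vertices have numbers below $t_v$.

Extend such a path by the infinite walk above, and set exactly the visited vertices to 1. Each of them has a visited out-neighbor, and all visited roots have true labels. This is a solution, and $v$ comes first in its support. It remains to count the free vertices.

Let $v=(j,z)$ and condition on $t_v=p\ge p_0$. The descendants of $v$ in the tail form a complete $q$-ary tree of depth $j$. Each of them other than $v$ has a number below $p$ independently with probability $p$. Each bottom vertex independently has an arc into $Z$ with probability at least $\kappa$. By induction on the depth, $v$ is free with probability at least $f_p^j(\kappa)$.

By (1), the expected fraction of free tail vertices is at least $1-s_k-2\epsilon$. The tail consists of $\Theta(m^2)$ independent copies of constant size. By Hoeffding's inequality, the fraction is at least $1-s_k-3\epsilon$ with probability $1-e^{-\Omega(m^2)}$. Since $n_0\le\epsilon n$, all but at most $(s_k+4\epsilon)n$ variables are then free. □

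**Proof of Theorem 1.** (a) Choose $\epsilon\in(0,\frac12)$ with $s_k+4\epsilon<\rho$, and let $c$ be the constant of Definition 4. Given $\varphi$, build $F$ as in Section 3.3. Run the sampler along $\mathbf 0$ with $\lceil n^{c+1}\rceil$ independent random strings. Declare $\varphi$ unsatisfiable if and only if some run has $|R|\ge\rho n$.

If $\varphi$ is unsatisfiable, the network has exactly one consistent sample by Lemma 3(a). Some run then has $|R|\ge\rho n$ with probability at least $1-e^{-n}$.

If $\varphi$ is satisfiable, Lemmas 3(b) and 1(a) show that each run has $|R|\ge\rho n$ with probability $e^{-\Omega(m)}$. A union bound covers the polynomially many runs.

Thus 3SAT is in **BPP**, and $\mathbf{NP}\subseteq\mathbf{RP}$. The statement about rates follows from Lemma 1(b).

(b) Use the rule of Lemma 2 with $\epsilon=(s_k-\rho)/2$. It runs in polynomial time and never rejects a value that can be completed. Since $|R|\le n$,

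$$\Pr(|R|\ge\rho n)\ge\mathbf E|R|/n-\rho\ge\epsilon .$$

Lemma 1(b) gives the rate. □

### A.3 Short Cycles and Messages

The parameters are those of Section 3.4.

**Lemma 6** *Fix $0<\epsilon\le1$ and $C\ge1$. For large $d$, every set of at least $(1+\epsilon)h$ edges of $H$ contains at least $h^C$ short cycles.*

**Proof.** *Step 1. Minimum degree three.* Among the nonempty subgraphs that use only the given edges and have at least $1+\epsilon$ times as many edges as vertices, take one with fewest vertices. It has a vertex of degree at least three.

Let $\lambda=\lceil1/\epsilon\rceil$. Deleting a vertex of degree at most one would preserve the inequality. So would deleting a path of $\lambda$ vertices of degree two, which removes at most $\lambda+1\le(1+\epsilon)\lambda$ edges. Hence neither exists. As $g>\lambda$, no component is a cycle.

Suppress all vertices of degree two. The result $G_1$ has minimum degree at least three, and each of its edges stands for a path of at most $\lambda$ edges. Its girth is at least $g/\lambda$.

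*Step 2. Large minimum degree.* Let $\nu=\lfloor g/(9\lambda)\rfloor$. For large $d$, the girth of $G_1$ is at least $8\nu+3$.

Choose a maximal set of centers at pairwise distance greater than $2\nu$. Breadth-first search from all centers at once partitions the vertices into trees of depth at most $2\nu$. Each tree contains the ball of radius $\nu$ around its center, and so has at least $2^\nu$ vertices.

By the girth bound, each tree is an induced subgraph, and any two trees are joined by at most one edge. A tree with $y$ vertices has at least $3y-2(y-1)>y$ outgoing edges. Contracting the trees therefore gives a simple graph $G_2$ with at most $h$ vertices and minimum degree at least $2^\nu$.

A cycle of length $y$ in $G_2$ lifts to a cycle in the given edge set of length at most $\lambda(4\nu+1)y\le gy$. Distinct cycles have distinct lifts.

*Step 3. Counting.* Take a breadth-first tree from any vertex of $G_2$, with levels $\Lambda_0,\Lambda_1,\dots$. Let $i$ be least with $|\Lambda_{i+1}|\le2|\Lambda_i|$. Then $1\le i\le\log_2h$ and $|\Lambda_{i-1}|\le|\Lambda_i|$.

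At least $2^\nu|\Lambda_i|/2$ edges meet $\Lambda_i$. Each of them goes to $\Lambda_{i-1}$, stays in $\Lambda_i$, or goes to $\Lambda_{i+1}$. One of these three classes has at least $2^\nu|\Lambda_i|/6$ edges on at most $3|\Lambda_i|$ vertices. That class contains a subgraph $G_3$ of minimum degree at least $2^\nu/18$.

Let $\Lambda_j$ be the level of smallest index that $G_3$ meets, and fix a vertex $x$ of $G_3$ in it. Put

$$\mu=2\lceil C\log_2h\rceil=O(g\log d).$$

Since $2^\nu=2^{\Omega(g)}$ and $d\le g^4$, we have $2^\nu/18\ge\mu+1$ for large $d$. A path of fewer than $\mu$ edges in $G_3$ can thus be extended in at least two ways. So $G_3$ has at least $2^\mu\ge h^C$ paths of length $\mu$ that start at $x$.

Because $\mu$ is even, each of these paths ends in $\Lambda_j$. The path between its two ends in the breadth-first tree has its interior in levels of index below $j$. Together they form a cycle of length at most $\mu+2\log_2h$. Removing the vertices in levels of index below $j$ recovers the original path, so the cycles are distinct.

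Their lifts have length $O(g^2\log d)=O(\sqrt d\log d)$, which is at most $\ell$ for large $d$. □

**Proof of Lemma 4.** There are at most $D^2h^23^a$ messages. Since $a=O(\log d)$ and $d<h$, this is at most $h^K$ for a constant $K$ that depends only on $\gamma$.

Apply Lemma 6 with $C=K+4$. For each admissible $S$, fix a vertex $u(S)$ that lies on at least $h^{K+3}$ short cycles in $S$.

Now assign messages uniformly and independently. A given message is missing from the cycles chosen for a given $S$ with probability at most

$$(1-h^{-K})^{h^{K+3}}\le e^{-h^3}.$$

There are at most $2^{h^2}h^K$ pairs of a set and a message. For large $d$, some assignment therefore works for all of them. □

### A.4 Hardness for an Arbitrary Order

Call a nonempty set $A$ of blocks *closed* if every $b\in A$ has two distinct indices $j$ with $\pi_j(b)\in A$.

**Lemma 7** *For large $d$, with probability tending to 1 as $m\to\infty$:*

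1. *every closed set has more than $m$ blocks;*
2. *every set of at least $2\epsilon M/d$ blocks contains a closed set;*
3. *every set of $m$ blocks is together responsible for more than $(1-\gamma)m$ clauses.*

**Proof.** For a set $P$ of pairs $(b,j)$ and a set $Y$ of blocks,

$$\Pr\big(\pi_j(b)\in Y\text{ for all }(b,j)\in P\big)\le(|Y|/M)^{|P|}. \tag{2}$$

Indeed, the permutations are independent, and the successive conditional probabilities within one permutation are $(|Y|-i)/(M-i)\le|Y|/M$.

*Part 1.* By (2), a closed set of size $u$ exists with probability at most

$$\binom Mu D^{2u}(u/M)^{2u}\le(eD^2u/M)^u .$$

For $u\le m$ this is at most $2^{-u}$, because $M=6D^2m$. For each fixed $u$ it tends to 0. Hence the sum over $1\le u\le m$ tends to 0.

*Part 2.* Let $u=\lfloor\epsilon M/d\rfloor$, which is at least $\epsilon M/(2d)$ for large $m$. Call a pair $(A,Y)$ of sets of size $u$ *bad* if every $b\in A$ has at most one index $j$ with $\pi_j(b)\in Y$.

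Choose an exceptional index for each $b\in A$, and apply (2) to the complement of $Y$. A bad pair exists with probability at most

$$4^MD^u(1-u/M)^{(D-1)u}\le\exp\!\Big(M\Big(\ln(4d^3)-\frac{(d^3-1)\epsilon^2}{4d^2}\Big)\Big).$$

For large $d$ this tends to 0.

Suppose there is no bad pair, and take any set of at least $2u$ blocks. Repeatedly delete a block $b$ that has fewer than two indices $j$ with $\pi_j(b)$ in the current set. If all blocks were deleted, the first $u$ and the last $u$ would form a bad pair. So the process stops at a closed set.

*Part 3.* A set of at most $(1-\gamma)m$ clauses has a preimage of density at most $1-\gamma$ in $\mathbb Z_M$. By (2), the failure probability is at most

$$\binom Mm2^m(1-\gamma)^{am}\le(2eL\,e^{-\gamma a})^m\le2^{-m}. \qquad\square$$

**Proof of Lemma 5.** Assume the three properties of Lemma 7.

(a) Take a nonzero solution, and let $A$ be the set of blocks in which some edge is on. By the Degree Clauses, each block in $A$ contains a cycle that is on. By the Size Clauses, this cycle is short. Choose one such cycle in each block of $A$.

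By the Pointer Clauses, $A$ is closed, so $|A|>m$. The chosen cycles therefore assert a literal in each of more than $(1-\gamma)m$ clauses of $\varphi$. By the Label Clauses, no two asserted literals are complementary. Hence $\varphi$ is not far from satisfiable.

(b) For large $k$,

$$\frac{(2+5\epsilon)n}{k}\ge\frac{(2+4\epsilon)n}{d}=(1+2\epsilon)hM .$$

Let $S$ have at least $(1+2\epsilon)hM$ variables, and let $S_b$ be its part in block $b$. Call $b$ *rich* if $|S_b|\ge(1+\epsilon)h$. The rich blocks hold at least $\epsilon hM$ elements of $S$, and a block has $hd/2$ variables. So there are at least $2\epsilon M/d$ rich blocks, and they contain a closed set $A$.

Write $u_b=u(S_b)$ for $b\in A$, and fix a satisfying assignment of $\varphi$. For each $b\in A$, compose a message as follows:

- choose distinct $j_1,j_2$ with $\pi_{j_1}(b),\pi_{j_2}(b)\in A$;
- set $v_1=u_{\pi_{j_1}(b)}$ and $v_2=u_{\pi_{j_2}(b)}$;
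- let each $i_t$ select a true literal of clause $\pi_t(b)\bmod m$.

By Lemma 4, some short cycle $C_b\subseteq S_b$ through $u_b$ carries this message. Turn on exactly the edges of the cycles $C_b$ for $b\in A$.

The Degree and Size Clauses hold, and the $C_b$ are the only cycles that are on. Each of their pointers leads to a vertex $u_{b'}$ with $b'\in A$, which lies on $C_{b'}$. So the Pointer Clauses hold. All asserted literals are true, so the Label Clauses hold. This is a nonzero solution supported in $S$. □

**Proof of Theorem 2.** We may assume $\epsilon\le1$. Build $F$ as in Section 3.4, with $\epsilon/5$ in place of $\epsilon$. With probability $1-o(1)$ the conclusions of Lemma 5 hold. Run the test from the proof of Theorem 1(a).

If $\varphi$ is far from satisfiable, the network has exactly one consistent sample. Some run then has $|R|\ge\rho n$ with probability at least $1-e^{-n}$.

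If $\varphi$ is satisfiable, no run has $|R|\ge\rho n$. Otherwise $R$ would contain the support of a nonzero solution, contrary to Lemma 1(a).

This solves an **NP**-hard promise problem with bounded error, so $\mathbf{NP}\subseteq\mathbf{RP}$. The statement about rates follows from Lemma 1(b). □

**Proof of Corollary 1.** Take $F$ from Lemma 5, with $\epsilon=1$ and a fixed large $k\ge14$. Evaluate each clause by a chain of two-input OR gates, with a new variable for each gate. Enforce the gates by clauses of width at most three, and require each output to be true. Then complement every new variable that equals 1 when all old variables are 0.

The resulting 3-CNF $F'$ has $n'\le Cn$ variables for a constant $C$, because $F$ has $O(n)$ clauses. Its solutions are the unique extensions of the solutions of $F$. On these solutions, each variable of $F'$ is a function of at most $k$ old variables and vanishes when they all vanish.

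Put $\delta=1/(2kC)$. A set $S'$ of at least $(1-\delta)n'$ variables omits at most $n/(2k)$ variables, which depend on at most $n/2$ old variables. If $\varphi$ is satisfiable, Lemma 5(b) gives a nonzero solution of $F$ that vanishes on those old variables. Its extension is supported in $S'$.

The proof of Theorem 2 now applies to $F'$ with $\rho=1-\delta$. □

**Proof of Corollary 2.** Suppose that on every sufficiently large $k$-network with exactly one consistent sample, some $r$ gives $|R|\ge\rho n$.

Arthur sends the permutations that define $F$ in the proof of Theorem 2, and Merlin answers with $r$. Arthur runs the sampler along $\mathbf 0$ and accepts if $|R|\ge\rho n$.

By Lemmas 5 and 1(a), Merlin can succeed with probability $1-o(1)$ if $\varphi$ is far from satisfiable, and only with probability $o(1)$ if $\varphi$ is satisfiable. Hence $\mathbf{coNP}\subseteq\mathbf{AM}$. □

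### A.5 Hardness without a Cutoff

**Proof of Theorem 3.** Let $\mathcal U$ be the set of uniquely satisfiable 3-CNFs on $s$ variables, so $|\mathcal U|\le2^{O(s^3)}$. Put $t=\lceil(2s)^{1/\epsilon}\rceil$ and $n=ts$. Then

$$n^{1-\epsilon}\le ts/t^\epsilon\le t/2 .$$

For a $t$-element set $\mathcal T\subseteq\mathcal U$, let $F_{\mathcal T}$ be the conjunction of its members on disjoint sets of variables, arranged in lexicographic order. It has exactly one solution.

Call $r$ *good* for $\mathcal T$ if the acceptance rate on $F_{\mathcal T}$ is at least $2^{-t/2}$. For large $s$, a random $r$ is good with probability at least $n^{-c}$. There are $2^{O(ts^3)}$ sets $\mathcal T$. By a union bound, some list of $O(n^cts^3)$ strings contains a good string for each of them. Fix such a list.

Let $\mathcal A\subseteq\mathcal U$ have $t-1$ members, stored together with their solutions, and let $\psi\notin\mathcal A$. For each $r$ in the list, run the sampler on $F_{\mathcal A\cup\{\psi\}}$ as follows:

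- at a variable of a member of $\mathcal A$, supply the stored value;
- at a variable of $\psi$, supply a value of largest probability after rejection.

Say that $\mathcal A$ *solves* $\psi$ if one of these runs produces a solution of $\psi$. This takes polynomial time to check.

Every $t$-element set $\mathcal T$ has at least $t/2$ members that are solved by the other members. To see this, take a good $r$ and follow the solution of $F_{\mathcal T}$. The acceptance rate is the product of the probabilities of the correct values. So at most $t/2$ steps give the correct value probability $\frac12$ or less. At least $t/2$ members contain no such step. For each of them, the procedure above follows the solution from start to finish.

Now let $\mathcal W\subseteq\mathcal U$ with $|\mathcal W|\ge t$. Choosing a random $t$-subset of $\mathcal W$ and a random member $\psi$ of it is the same as choosing a random $(t-1)$-subset $\mathcal A$ and a random $\psi\in\mathcal W\setminus\mathcal A$. By averaging, some $\mathcal A$ solves at least half of $\mathcal W\setminus\mathcal A$.

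Start with $\mathcal W=\mathcal U$. Store such a set $\mathcal A$ with its solutions, remove it and all formulas that it solves, and repeat. After $O(s^3)$ rounds fewer than $t$ formulas remain. Store these with their solutions as well.

The stored data has polynomial size and yields a solution of every formula in $\mathcal U$ in polynomial time. Candidate solutions are verified, so no unsatisfiable formula is accepted. The reduction of [23], repeated polynomially many times, now gives randomized polynomial-size circuits for 3SAT. By [1], $\mathbf{NP}\subseteq\mathbf{P}/\mathrm{poly}$. □
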